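\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{thmtools, thm-restate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[theorem]{Problem}

\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\renewcommand{\S}{\mathfrak S}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\DeclareMathOperator{\des}{des}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Eulerian distribution on involutions is almost real-rooted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Write $I_n(t)$ for the descent polynomial of the involutions of
$\{1,\dots,n\}$, and $J_{2n}(t)$ for that of the fixed-point free
involutions of $\{1,\dots,2n\}$. Wang proved that these polynomials are
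$\gamma$-positive (the latter for $n\ge 9$), although in general they are
not real-rooted. We determine how many of their zeros fail to be real.
For $I_n(t)$ the number is $4\lfloor(\sqrt n-\kappa+o(1))/2\rfloor$, where
$\kappa=(1+\sqrt2+\log 2)/(2-2\log 2)$. These zeros are equidistributed
near the circle of radius $(\sqrt2-1)2^{-\sqrt n-1}$ and its reciprocal.
We prove the same for $J_{2n}(t)$, with different constants. We also find
the limiting distribution of the real zeros, and the asymptotics of the
last $\gamma$-coefficient of $I_{2n+1}(t)$ and of $J_{2n}(t)$.
\end{abstract}

\maketitle

\section{Introduction}
A real polynomial is \emph{real-rooted} if all of its zeros are real.
Zeros will always be counted with multiplicity. If $p(t)$ is
\emph{palindromic}, meaning that $t^dp(1/t)=p(t)$ for some $d$, then
\[
  p(t)=(1+t)^d\,\gamma\!\left(\frac{t}{(1+t)^2}\right)
\]
for a unique polynomial $\gamma$, the \emph{$\gamma$-polynomial} of $p$.
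We say that $p$ is \emph{$\gamma$-positive} when $\gamma$ has no negative
coefficient. For palindromic polynomials with nonnegative coefficients,
real-rootedness implies $\gamma$-positivity \cite{branden}.

A \emph{descent} of a permutation $\sigma$ in the symmetric group $\S_n$
is an index $j$ with $\sigma(j)>\sigma(j+1)$, and $\des(\sigma)$ is the
number of descents. The model for this subject is the \emph{Eulerian
polynomial} $A_n(t)=\sum_{\sigma\in\S_n}t^{\des(\sigma)}$, whose
$\gamma$-positivity is a consequence of the following classical result.

\begin{theorem}[Frobenius; see \cite{branden}]
\label{thm:frob}
The polynomial $A_n(t)$ is real-rooted for every $n\ge1$.
\end{theorem}

Now let $\I_n\subseteq\S_n$ consist of the involutions and
$\J_n\subseteq\I_n$ of those without fixed points, and put
\begin{align*}
  I_n(t)&=\sum_{\sigma\in\I_n}t^{\des(\sigma)}
        =\sum_k a_{n,k}\,t^k(1+t)^{n-1-2k},\\
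  J_{2n}(t)&=\sum_{\sigma\in\J_{2n}}t^{\des(\sigma)}
        =\sum_k b_{2n,k}\,t^k(1+t)^{2n-2k}.
\end{align*}
The expansions on the right exist because both polynomials are
palindromic, by a theorem of Strehl \cite{strehl}. Unimodality is due to
Guo and Zeng \cite{guozeng}. Wang \cite{wang} proved their conjectures that
$a_{n,k}\ge0$ always and that $b_{2n,k}\ge0$ for $n\ge9$.

These theorems have no explanation along the lines of
Theorem~\ref{thm:frob}. Guo and Zeng noted that non-real zeros occur, and
Barnabei, Bonetti and Silimbani \cite{bbs} showed that the coefficients of
$I_n(t)$ need not even be log-concave. Kim \cite[Section 1]{kim} remarks in
passing that in the fixed-point free case there are only complex roots. It
is therefore natural to ask how much of Theorem~\ref{thm:frob} survives:
\emph{how many zeros are non-real, and where are they?} We have not found
this question in the literature. Our first two theorems answer it, and
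show that for large $n$ nearly all of the zeros are real.

\begin{restatable}{theorem}{thmI}
\label{thm:I}
As $n\to\infty$, the number of non-real zeros of $I_n(t)$ is
\[
  4\left\lfloor\frac{\sqrt n-\kappa_I+o(1)}{2}\right\rfloor,
  \qquad \kappa_I=\frac{1+\sqrt2+\log2}{2-2\log2}=5.063\ldots.
\]
Half of them have modulus $(1+o(1))(\sqrt2-1)2^{-\sqrt n-1}$ and
asymptotically equidistributed arguments. The other half are the
reciprocals of these.
\end{restatable}

\begin{restatable}{theorem}{thmJ}
\label{thm:J}
As $n\to\infty$, the number of non-real zeros of $J_{2n}(t)$ is
\[
  4\left\lfloor\frac{\sqrt{2n}-\kappa_J+o(1)}{2}\right\rfloor,
  \qquad \kappa_J=\frac{2+\log2}{2-2\log2}=4.388\ldots.
\]
Half of them have modulus $(1+o(1))2^{-\sqrt{2n}-3/2}$ and asymptotically
equidistributed arguments. The other half are the reciprocals of these.
\end{restatable}

The error terms are inside the floor, so they can be deleted for all $n$
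outside a set of density zero, and the counts are then exact. For example,
$I_{N^2}(t)$ has exactly $4\lfloor N/2\rfloor-12$ non-real zeros for every
sufficiently large integer $N$.

The zeros of $A_n(t)$ were located asymptotically by Sobolev
\cite{sobolev}, and the logarithms of their moduli have a limiting Cauchy
distribution; see also Melotti \cite{melotti}. Our third theorem gives the
same law for involutions. It also gives the true size of $a_{2n+1,n}$ and
$b_{2n,n}$, which are among the boundary coefficients that make the
induction in \cite{wang} difficult.

\begin{restatable}{theorem}{thmbulk}
\label{thm:bulk}
Let $t$ be a uniformly random zero of $I_n(t)$, or of $J_{2n}(t)/t$. As
$n\to\infty$, the distribution of $\log|t|$ converges to the one with
density $1/(\pi^2+s^2)$. Moreover,
\[
  \frac{a_{2n+1,n}}{\#\I_{2n+1}}\sim
  2e^{-\pi^2/4}\Bigl(\frac2\pi\Bigr)^{2n+2},
  \qquad
  \frac{b_{2n,n}}{\#\J_{2n}}\sim
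  2e^{-\pi^2/4}\Bigl(\frac2\pi\Bigr)^{2n+1}.
\]
\end{restatable}

Section~\ref{sec:est} contains the basic estimates. In
Section~\ref{sec:small} we find all zeros in a small disc by comparison
with a theta function. In Section~\ref{sec:real} we control the sign on the
rest of the interval $[-1,0]$. In Section~\ref{sec:proofs} we check that
the two counts add up to the degree exactly, which proves the theorems.

Several of the tools are classical. Circles of zeros correspond to long
edges of a Newton polygon, and the expansion \eqref{eq:poisson} is a
standard route to the zeros of $A_n(t)$. Kim \cite{kim} compared the series
\eqref{eq:F} with a Laplace integral, for real $t$ near $1$, to prove a
central limit theorem for $\J_{2n}$. Extreme and central zeros are also
treated separately in the work of Torres \cite{torres} on zigzag Eulerian
polynomials.

\section{Estimates for the generating functions}
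\label{sec:est}
The only combinatorial input, apart from palindromicity, is the following
pair of identities. We quote them from \cite[(1.1) and (1.2)]{guozeng}.

\begin{theorem}[D\'esarm\'enien--Foata \cite{df},
Gessel--Reutenauer \cite{gr}]
\label{thm:gf}
For $n\ge1$, with $n$ even in the second identity,
\begin{align*}
  \frac{tI_n(t)}{(1-t)^{n+1}}
    &=\sum_{k\ge1}t^k\,[u^n]\,(1-u)^{-k}(1-u^2)^{-k(k-1)/2},\\
  \frac{J_n(t)}{(1-t)^{n+1}}
    &=\sum_{k\ge1}t^k\,[u^n]\,(1-u^2)^{-k(k+1)/2}.
\end{align*}
\end{theorem}

We handle the two families together, with $n$ denoting the size of the
permutations in both. Let $\alpha(u)=-\frac12\log(1-u^2)$, and set
\[
\begin{array}{llll}
 \text{Case I:} & Q(t)=I_n(t), &
   \beta(u)=\frac12\log\frac{1+u}{1-u}, & \nu=0,\\[3pt]
 \text{Case J ($n$ even):} & Q(t)=J_n(t)/t, & \beta(u)=\alpha(u), & \nu=1.
\end{array}
\]
With $P(x)=[u^n]\exp(x^2\alpha(u)+x\beta(u))$, Theorem~\ref{thm:gf} reads
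\begin{equation}
\label{eq:F}
  F(t):=\frac{tQ(t)}{(1-t)^{n+1}}=\sum_{k\ge1}P(k)t^k .
\end{equation}
The polynomial $P$ has nonnegative coefficients, degree $n$ and leading
coefficient $Q(1)/n!$. It satisfies $P(0)=0$, $P(1)=1$ and $P(2)=O(n^2)$.
The polynomial $Q$ has degree $d=n-1-\nu$, and $t^dQ(1/t)=Q(t)$.

From now on $n$ is sufficiently large, and limits are taken as
$n\to\infty$. For $x>0$ write $w=x/\sqrt n$ and $u=(1+w^2)^{-1/2}$, and
define
\[
  \phi(x)=x^2\alpha(u)+x\beta(u)-n\log u=nf(w)+\sqrt n\,g(w).
\]
Here
\[
  f(w)=\tfrac12w^2\log(1+w^{-2})+\tfrac12\log(1+w^2),
\]
while $g(w)=w\arsinh(1/w)$ in Case I and $g(w)=\frac12w\log(1+w^{-2})$ in
Case J. Differentiating gives
\begin{equation}
\label{eq:fder}
  f'(w)=w\log(1+w^{-2}),\qquad
  f''(w)=-\log(1-q)-2q,\quad\text{where } q=\frac1{1+w^2}.
\end{equation}
Thus $f(1)=f'(1)=\log2$ and $f''(1)=-\lambda$, where $\lambda=1-\log2$.
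Put
\[
  r=2^{-\sqrt n-1}e^{-g(1)},\qquad
  \kappa=\frac12+\frac{\log2+g(1)-g'(1)}{\lambda},\qquad
  K=\sqrt n-\kappa+\frac12 .
\]
In Case I we have $g(1)=\log(1+\sqrt2)$ and $g(1)-g'(1)=1/\sqrt2$. In
Case J we have $g(1)=\frac12\log2$ and $g(1)-g'(1)=\frac12$. So $r$ and
$\kappa$ are the radius and the constant in Theorems~\ref{thm:I}
and~\ref{thm:J}.

\begin{lemma}
\label{lem:phi}
The following hold.
\begin{enumerate}[(a)]
\item Uniformly for $w\ge\frac34$, we have $-f''(w)\asymp w^{-2}$ and
\[
  g'(w)=O(w^{-2}),\qquad \phi''(x)=(1+o(1))f''(w),\qquad
  \phi'''(x)=O(n^{-1/2}w^{-3}).
\]
In particular, $\phi$ is concave on $[\frac34\sqrt n,\infty)$.
\item There is a constant $\eta>0$ such that
$\phi(x)\le(\log2-\eta)\sqrt n\,(x-1)$ for $2\le x\le\frac34\sqrt n$.
\item Let $\psi(x)=\phi(x)+(x-1)\log r$. There is a constant $C_0$ such
that, uniformly for bounded $h$,
\[
  \psi(K+h)=C_0-\tfrac12\lambda h^2+o(1),\qquad
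  \psi'(K+h)=-\lambda h+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
As a function of $q\in[0,1)$, the expression for $f''$ in \eqref{eq:fder}
is convex. It vanishes at $0$, is negative at $16/25$, and tends to
$+\infty$ at $1$. So as $w$ increases, $f''(w)$ changes sign exactly once,
from positive to negative, and this happens before $w=\frac34$. Both
$f(w)-\log w$ and $g(w)$ are analytic functions of $1/w$ at $w=\infty$.
These facts give (a).

The function $wf'(w)-f(w)$ tends to $0$ as $w\to0$, vanishes at $w=1$, and
has derivative $wf''(w)$. Hence it is positive on $(0,1)$, and $f(w)/w$
increases strictly from $0$ to $\log2$ on that interval. For $x\ge2$ we
have $\beta(u)=O(\log n)$, so
\[
  \frac{\phi(x)}{\sqrt n\,(x-1)}
  =\frac{x}{x-1}\left(\frac{f(w)}{w}+o(1)\right).
\]
The right side is $o(1)$ for $2\le x\le n^{1/4}$. For
$n^{1/4}\le x\le\frac34\sqrt n$ it is at most $\frac43f(\frac34)+o(1)$, and
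$\frac43f(\frac34)<\log2$. This gives (b).

Finally, Taylor expansion at $w=1$ gives
\begin{align*}
  \psi(\sqrt n+h)&=\log2+g(1)-\lambda(\kappa-\tfrac12)h
      -\tfrac12\lambda h^2+o(1),\\
  \psi'(\sqrt n+h)&=-\lambda(\kappa-\tfrac12)-\lambda h+o(1),
\end{align*}
and (c) follows by completing the square.
\end{proof}

\begin{lemma}
\label{lem:P}
We have $P(x)\le e^{\phi(x)}$ for all $x>0$. Uniformly for $w\ge\frac34$,
\[
  P(x)=(1+o(1))\,c(w)\,n^{-1/2}e^{\phi(x)},
\]
where $c$ is a positive continuous function on $[\frac34,\infty]$ that does
not depend on $n$.
\end{lemma}

\begin{proof}
Write $x^2\alpha(uz)+x\beta(uz)=\sum_jh_jz^j$, so that all $h_j\ge0$. By
Cauchy's formula,
\[
  P(x)=\frac{e^{\phi(x)}}{2\pi}\int_{-\pi}^{\pi}e^{E(\theta)}\,d\theta,
  \qquad E(\theta)=\sum_{j\ge1}h_j(e^{ij\theta}-1)-in\theta .
\]
Since $\re E\le0$, the first claim follows.

Let $w\ge\frac34$. Then $u\le\frac45$ and $\frac35\sqrt n\le xu\le\sqrt n$.
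A direct computation gives
\[
  \sum jh_j=n+B\sqrt n,\quad
  \sum j^2h_j=2(1+w^{-2})n+O(\sqrt n),\quad
  \sum j^3h_j=O(n),
\]
where $B=wu\beta'(u)$ equals $\sqrt{1+w^{-2}}$ in Case I and $1/w$ in
Case J. Therefore
\[
  E(y/\sqrt n)=iBy-(1+w^{-2})y^2+o(1)
\]
uniformly for bounded $y$. Since $h_2\ge x^2u^2/2\ge n/6$, we also have
\[
  \re E(\theta)\le-h_2(1-\cos2\theta)\le-n\theta^2/8
  \qquad(|\theta|\le\pi/2).
\]
By dominated convergence,
\[
  \int_{-\pi/2}^{\pi/2}e^{E(\theta)}\,d\theta
  =(1+o(1))\sqrt{\frac{\pi}{n(1+w^{-2})}}\,
   \exp\Bigl(-\frac{B^2}{4(1+w^{-2})}\Bigr).
\]
In Case I the rest of the integral is negligible, because there
$\re E\le-h_1\le-\frac35\sqrt n$. In Case J the integrand has period $\pi$,
so the full integral is twice the displayed one.
\end{proof}

\section{The zeros near the origin}
\label{sec:small}
To prove our theorems it is enough to show that every sequence of values
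of $n$ tending to infinity has a subsequence along which they hold. So from
here on we assume that there are integers $m=m(n)$ with
\[
  \sqrt n-\kappa-m\longrightarrow\tau\in[0,1).
\]
Let
\[
  k_0=m+21,\qquad s_0=\phi'(k_0),\qquad \bar s=\sqrt n\log2 .
\]
Since $k_0-K\to\frac{41}2-\tau$, Lemma~\ref{lem:phi}(c) gives
\begin{equation}
\label{eq:s0}
  e^{-s_0}/r\longrightarrow e^{\lambda(41/2-\tau)},
  \qquad\text{and hence}\qquad \bar s-O(1)\le s_0\le\bar s-2 .
\end{equation}
The number $21$ is chosen only to make the last inequality true.

This section describes the zeros of $Q$ in the disc $|t|<e^{-s_0}$. We
rescale by setting $H(z)=F(rz)/(rz)$. This function is analytic for
$|z|<1/r$, where it has the same zeros as $Q(rz)$. Let
\[
  \Theta(z)=c(1)e^{C_0}\sum_{j\in\ZZ}e^{-\lambda(j+1/2-\tau)^2/2}z^j .
\]
By the Jacobi triple product identity, there is a constant $C_1>0$ such
that
\begin{equation}
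\label{eq:jacobi}
  \Theta(z)=C_1\prod_{l\ge1}\bigl(1+e^{-\lambda(l-\tau)}z\bigr)
   \prod_{l\ge0}\bigl(1+e^{-\lambda(l+\tau)}z^{-1}\bigr).
\end{equation}
So the zeros of $\Theta$ are the numbers $-e^{\lambda(l-\tau)}$ with
$l\in\ZZ$, and they are simple.

\begin{lemma}
\label{lem:theta}
We can write $H(z)=U(z)+n^{-1/2}z^mT(z)$, where $U$ and $T$ have real
coefficients, $U\to1$ locally uniformly on $\CC$, and $T\to\Theta$ locally
uniformly on $\CC\setminus\{0\}$.
\end{lemma}

\begin{proof}
Let $U$ be the part of $H(z)=\sum_{k\ge1}P(k)(rz)^{k-1}$ with
$k<\frac34\sqrt n$, and let the remaining terms define $T$. The constant
term of $U$ is $1$. For $2\le k<\frac34\sqrt n$,
Lemmas~\ref{lem:phi}(b) and~\ref{lem:P} give
$P(k)r^{k-1}\le e^{-\eta\sqrt n(k-1)}$. Hence $U\to1$.

For $k=m+1+j\ge\frac34\sqrt n$, the coefficient of $z^j$ in $T$ is
\[
  \sqrt n\,P(k)r^{k-1}=(1+o(1))\,c(k/\sqrt n)\,e^{\psi(k)} .
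\]
For fixed $j$ we have $k-K\to j+\frac12-\tau$, so by Lemma~\ref{lem:phi}(c)
this tends to the coefficient of $z^j$ in $\Theta$. Given $Y>0$, the concave
function $\psi$ lies below its tangent lines at $K\pm(Y+1)/\lambda$. So the
coefficient of $z^j$ in $T$ is $O_Y(e^{-Y|j|})$, uniformly in $j$ and in
large $n$. Since $Y$ is arbitrary, $T\to\Theta$ locally uniformly.
\end{proof}

\begin{lemma}
\label{lem:small}
The polynomial $Q$ has exactly $k_0-1=m+20$ zeros with $|t|<e^{-s_0}$.
Twenty of them are negative and simple. The other $m$ have modulus
$(1+o(1))r$ and asymptotically equidistributed arguments. Among these $m$
zeros, at most one is real if $\tau>0$, and at most two are real if
$\tau=0$.
\end{lemma}

\begin{proof}
Fix $\varepsilon$ with $0<\varepsilon<\lambda(1-\tau)$, and also
$\varepsilon<\lambda\tau$ if $\tau>0$. Let $\mathcal A$ be the annulus
$e^{-\varepsilon}\le|z|\le e^{\varepsilon}$. It contains no zero of
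$\Theta$ if $\tau>0$, and only the zero $-1$ if $\tau=0$.

Since $m\sim\sqrt n$, Lemma~\ref{lem:theta} shows that $H\to1$ uniformly on
$|z|=e^{-\varepsilon}$. By the maximum principle the same holds inside this
circle, so $H$ has no zeros there. Lemma~\ref{lem:theta} also shows that
\begin{equation}
\label{eq:outside}
  \sqrt n\,z^{-m}H(z)\longrightarrow\Theta(z)
  \qquad\text{locally uniformly on } |z|>1 .
\end{equation}
By \eqref{eq:s0} and Hurwitz's theorem, the zeros of $H$ with
$e^\varepsilon\le|z|<e^{-s_0}/r$ consist of one simple zero near each point
$-e^{\lambda(l-\tau)}$ with $1\le l\le20$. These zeros are real, since
non-real zeros come in conjugate pairs.

On $|z|=e^{\varepsilon}$, each factor in \eqref{eq:jacobi} has positive
real part, so $\Theta$ has winding number $0$. By \eqref{eq:outside}, the
winding number of $H$ is $m$. Thus $H$ has exactly $m$ zeros
$z_1,\dots,z_m$ in $\mathcal A$. As $\varepsilon$ can be arbitrarily small,
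$|z_j|\to1$ uniformly in $j$. For each fixed integer $p\ge1$,
\[
  \sum_{j=1}^mz_j^p
  =\frac1{2\pi i}\oint_{|z|=e^\varepsilon}
    z^p\Bigl(\frac mz+\frac{\Theta'(z)}{\Theta(z)}+o(1)\Bigr)dz=O(1).
\]
By Weyl's criterion, the arguments of the $z_j$ are asymptotically
equidistributed.

It remains to bound the number of real $z_j$. They are negative, since $Q$
has nonnegative coefficients. With $S=T/U$, they are the zeros of the real
function $1+n^{-1/2}z^mS(z)$ on $[-e^{\varepsilon},-e^{-\varepsilon}]$. Its
derivative is
\[
  mn^{-1/2}z^{m-1}\Bigl(S(z)+\frac{zS'(z)}m\Bigr).
\]
The last factor tends to $\Theta$ uniformly near $\mathcal A$. So it has no
zero in $\mathcal A$ if $\tau>0$, and exactly one if $\tau=0$. Rolle's
theorem completes the proof.
\end{proof}

\section{The zeros on the negative axis}
\label{sec:real}
We now study the sign of $F(-e^{-s})$ for $0\le s\le s_0$. Write
$P(x)=\sum_{j=1}^np_jx^j$, and let
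\[
  L(\zeta)=\sum_{j=1}^n\frac{j!\,p_j}{\zeta^{j+1}},\qquad
  G(\zeta)=\zeta^{n+1}L(\zeta).
\]
Then $G$ is a polynomial with nonnegative coefficients, $G(0)=Q(1)$, and
$L(\rho)=\int_0^\infty P(x)e^{-\rho x}\,dx$ for $\rho>0$. Differentiating
the partial fraction expansion of $1/(e^\zeta-1)$ gives
\[
  \sum_{k\ge1}k^je^{-k\zeta}=j!\sum_{l\in\ZZ}(\zeta+2\pi il)^{-j-1}
  \qquad(j\ge1,\ \re\zeta>0).
\]
Taking $\zeta=s+\pi i$, we obtain
\begin{equation}
\label{eq:poisson}
  F(-e^{-s})=2\re\sum_{l=1,3,5,\dots}L(s+l\pi i)
\end{equation}
for $s>0$, and by continuity for $s=0$. We will show that the term $l=1$
dominates. We first estimate $G$ on the positive axis, and then use the
positivity of its coefficients to move off the axis.

For $0<y\le\log2$, let $w=w(y)\ge1$ be the solution of $f'(w)=y$, and put
\[
  V=-1/f''(w),\qquad f_*(y)=f(w)-yw+\log y,\qquad g_*(y)=g(w).
\]
In terms of $v=1/w$ we have $y=v^{-1}\log(1+v^2)=v-\frac12v^3+\cdots$. This
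function is analytic with positive derivative on $[0,1]$. Hence $v$, $yw$,
$f_*$ and $g_*$ extend to analytic functions of $y$ on $[0,\log2]$. Since
$dw/dy=-V$,
\begin{equation}
\label{eq:star}
  f_*'(y)=\frac1y-w,\qquad f_*''(y)=V-\frac1{y^2},\qquad
  g_*'(y)=-Vg'(w).
\end{equation}
Expanding in powers of $v$ gives
\begin{equation}
\label{eq:star0}
  f_*'(0)=0,\qquad f_*''(0)=\tfrac12,\qquad g_*'(0)=\tfrac\nu2 .
\end{equation}

\begin{lemma}
\label{lem:laplace}
There is a positive continuous function $c_*$ on $[0,\log2]$ such that,
uniformly for $1\le\rho\le\bar s$ and with $y=\rho/\sqrt n$,
\begin{equation}
\label{eq:G}
  G(\rho)=(1+o(1))\,n^{n/2}c_*(y)\exp\bigl(nf_*(y)+\sqrt n\,g_*(y)\bigr).
\end{equation}
Moreover, for $1\le\rho\le\rho'\le\bar s$,
\begin{equation}
\label{eq:decay}
  L(\rho')\le2e^{-\frac34\sqrt n(\rho'-\rho)}L(\rho).
\end{equation}
\end{lemma}

\begin{proof}
Let $w=w(y)$, $\xi=\sqrt n\,w$ and $\chi(x)=\phi(x)-\rho x$. Then
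$\chi'(\xi)=g'(w)$. By Lemma~\ref{lem:phi}(a), we have $V\asymp w^2$, the
quantity $g'(w)\sqrt V$ is bounded, and
\[
  \chi(\xi+h\sqrt V)-\chi(\xi)=g'(w)\sqrt V\,h-\tfrac12h^2+o(1)
\]
uniformly for bounded $h$. By concavity, the left side is at most
$O(1)-|h|$ whenever $\xi+h\sqrt V\ge\frac34\sqrt n$. Lemma~\ref{lem:P} and
dominated convergence now give
\begin{equation}
\label{eq:main}
  \int_{\frac34\sqrt n}^\infty P(x)e^{-\rho x}\,dx
  =(1+o(1))\,c(w)\sqrt{\frac{2\pi V}{n}}\;e^{Vg'(w)^2/2}\,e^{\chi(\xi)} .
\end{equation}

For $0\le x\le\frac34\sqrt n$ we have $P(x)\le P(2)e^{\bar sx}$. This holds
by monotonicity if $x\le2$, and by Lemmas~\ref{lem:phi}(b) and~\ref{lem:P}
otherwise. So in this range
\[
  P(x)e^{-\rho x}\le P(2)e^{(\bar s-\rho)\sqrt n}
  =P(2)e^{-g(1)\sqrt n}e^{\chi(\sqrt n)}
  =O\bigl(n^2e^{-g(1)\sqrt n}\bigr)e^{\chi(\xi)} .
\]
Since $g(1)>0$, this range is negligible, and $L(\rho)$ is asymptotic to
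the integral \eqref{eq:main}. Multiplying by $\rho^{n+1}$ gives
\eqref{eq:G} with $c_*(y)=yc(w)\sqrt{2\pi V}\,e^{Vg'(w)^2/2}$, which tends
to $c(\infty)\sqrt{2\pi}$ as $y\to0$. It also follows that
\[
  L(\rho')\le2\int_{\frac34\sqrt n}^\infty P(x)e^{-\rho'x}\,dx
  \le2e^{-\frac34\sqrt n(\rho'-\rho)}L(\rho).\qedhere
\]
\end{proof}

Let $\mathcal R$ be the rectangle
$\{s+i\theta:0\le s\le s_0,\ 0\le\theta\le\pi\}$. The next proof uses
Vitali's theorem in the way that is familiar for moment generating
functions.

\begin{lemma}
\label{lem:vitali}
The following hold.
\begin{enumerate}[(a)]
\item $G(\zeta)/G(0)\to\exp(\zeta^2/4+\nu\zeta/2)$ locally uniformly on
$\CC$.
\item $|G(\zeta)|\ge\frac12e^{-2\pi^2}G(|\zeta|)>0$ for all
$\zeta\in\mathcal R$.
\item Let $\arg G$ be the continuous argument on $\mathcal R$ that vanishes
on the real axis. Then
\[
  \arg G(\pi i)=\frac{\nu\pi}2+o(1),\qquad
  \arg G(s_0+\pi i)=\pi\Bigl(\frac n{s_0}-k_0\Bigr)+o(1).
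\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:G} and \eqref{eq:star0}, for each fixed $\rho\ge1$,
\[
  G(\rho)/G(1)\longrightarrow
  \exp\bigl((\rho^2-1)/4+\nu(\rho-1)/2\bigr).
\]
Since $|G(\zeta)|\le G(\rho)$ for $|\zeta|\le\rho$, the functions $G/G(1)$
are locally uniformly bounded. By Vitali's theorem the limit holds locally
uniformly on $\CC$. This proves (a) and the first formula in (c).

For (b) it suffices to consider a sequence of points
$\zeta=s+i\theta\in\mathcal R$, one for each $n$, and we may pass to
subsequences. There are two cases.

\medskip\noindent
\underline{Case 1:} $s$ is bounded. By (a),
\[
  \frac{|G(\zeta)|}{G(|\zeta|)}
  =\exp\Bigl(-\frac{\theta^2}2-\frac{\nu(|\zeta|-s)}2\Bigr)+o(1)
  \ge e^{-\pi^2/2-\pi/2}+o(1),
\]
which is more than we need.

\medskip\noindent
\underline{Case 2:} $s\to\infty$, and $y=s/\sqrt n$ converges. Let
\[
  D(y)=f_*''(y)+\frac{f_*'(y)}y .
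\]
This is continuous on $[0,\log 2]$, because $f_*'(0)=0$. To bound it, put
$q=1/(1+w^2)\le\frac12$ and $\ell=-\log(1-q)$, so that $q\le\ell\le q+q^2$.
By \eqref{eq:fder} and \eqref{eq:star},
\[
  D(y)=V-\frac wy=\frac1{2q-\ell}-\frac1\ell
      =\frac{2(\ell-q)}{\ell(2q-\ell)}\in[0,4].
\]
Let $D\in[0,4]$ be the limit of $D(y)$. Define the entire function
\[
  M(z)=e^{-\mu z}\,\frac{G(se^{z/s})}{G(s)},\qquad\text{where }
  \mu=\sqrt n\,f_*'(y)+g_*'(y).
\]
For real $z\in[-1,1]$ we have $1\le se^{z/s}\le\bar s$ by \eqref{eq:s0}, so
\eqref{eq:G} applies. Also
\[
  ye^{z/s}=y+\frac z{\sqrt n}+\frac{z^2}{2ny}
      +O\Bigl(\frac1{nys}\Bigr),
\]
and $f_*'(y)=O(y)$. Taylor expansion in \eqref{eq:G} therefore gives
$M(z)\to e^{Dz^2/2}$ uniformly on $[-1,1]$. Since $|M(z)|\le M(\re z)$,
Vitali's theorem extends this limit locally uniformly to the strip
$|\re z|<1$.

Now take $z=s\log(1+i\theta/s)$. Then $se^{z/s}=\zeta$, with
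$\re z=O(1/s)$ and $\im z=\theta+O(1/s^2)$. Hence
\[
  \frac{|G(\zeta)|}{G(|\zeta|)}=\frac{|M(z)|}{M(\re z)}
  =e^{-D\theta^2/2}+o(1)\ge e^{-2\pi^2}+o(1).
\]
This proves (b).

\medskip
Finally, apply Case 2 with $s=s_0$, for which $y\to\log2$ and $w\to1$.
Uniformly for $0\le\theta\le\pi$, the value $M(z)$ is within $o(1)$ of the
positive number $e^{-D\theta^2/2}$. Since $\mu=O(\sqrt n)$, we get
$\arg G(s_0+\pi i)=\pi\mu+o(1)$. By \eqref{eq:star},
\[
  \mu=\frac n{s_0}-\bigl(\sqrt n\,w+Vg'(w)\bigr).
\]
The definition of $s_0$ says that
$\sqrt nf'(w)=\sqrt nf'(k_0/\sqrt n)+g'(k_0/\sqrt n)$. Both $w$ and
$k_0/\sqrt n$ tend to $1$, so the mean value theorem gives
$k_0=\sqrt n\,w+Vg'(w)+o(1)$. This proves the second formula in (c).
\end{proof}

For $0\le s\le s_0$, define the continuous function
\[
  \omega(s)=(n+1)\Bigl(\frac\pi2-\arctan\frac s\pi\Bigr)-\arg G(s+\pi i),
\]
so that $-\omega(s)$ is an argument of $L(s+\pi i)$. Since
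$s_0\asymp\sqrt n$, the first term equals $\pi n/s_0+o(1)$ at $s=s_0$.
Lemma~\ref{lem:vitali}(c) therefore gives
\begin{equation}
\label{eq:ends}
  \omega(s_0)=\pi k_0+o(1),\qquad
  \omega(0)=\pi\Bigl(\frac d2+1\Bigr)+o(1).
\end{equation}

\begin{lemma}
\label{lem:cos}
For $0\le s\le s_0$ we have
\[
  F(-e^{-s})=2\,|L(s+\pi i)|\,\bigl(\cos\omega(s)+\Delta(s)\bigr),
\]
where $|\Delta(s)|\le\frac12$. Moreover, $\Delta(0)=o(1)$.
\end{lemma}

\begin{proof}
Let $\rho_l=|s+l\pi i|$. By \eqref{eq:s0} we have
$\pi\le\rho_1\le\bar s-1$. We bound the terms of \eqref{eq:poisson} with
$l\ge3$, using $|L(s+l\pi i)|\le L(\rho_l)$.

If $\rho_l\le\bar s$, then $\rho_l-\rho_1\ge(l^2-1)\pi^2/(2\bar s)$. Since
$\frac34>\log2$, inequality \eqref{eq:decay} gives
\[
  L(\rho_l)\le2e^{-(l^2-1)\pi^2/2}L(\rho_1).
\]
If $\rho_l>\bar s$, we use that $\rho^2L(\rho)$ is nonincreasing. Together
with \eqref{eq:decay}, this gives
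\[
  L(\rho_l)\le\frac{\bar s^2}{l^2\pi^2}L(\bar s)
  \le\frac n{l^2}\,e^{-\frac34\sqrt n}L(\rho_1).
\]
So the moduli of the terms with $l\ge3$ add up to at most
$3e^{-4\pi^2}L(\rho_1)$. By Lemma~\ref{lem:vitali}(b), we have
$L(\rho_1)\le2e^{2\pi^2}|L(s+\pi i)|$. Hence
$|\Delta(s)|\le6e^{-2\pi^2}<\frac12$.

When $s=0$ we have $\rho_l-\rho_1=(l-1)\pi$. Then \eqref{eq:decay} shows
that the terms with $\rho_l\le\bar s$ also add up to $o(L(\rho_1))$, so
$\Delta(0)=o(1)$.
\end{proof}

\section{Proof of the theorems on $I_n(t)$ and $J_{2n}(t)$}
\label{sec:proofs}
We recall each statement before proving it. Inside the proofs, $n$
continues to denote the size of the permutations.

\thmI*
\thmJ*

\begin{proof}[Proof of Theorems \ref{thm:I} and \ref{thm:J}]
Let $k_1=\lfloor d/2\rfloor+1$. By \eqref{eq:ends} and the intermediate
value theorem, there are points
\[
  s_0=x_{k_0}>x_{k_0+1}>\dots>x_{k_1}\ge0
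\]
with $\omega(x_k)=\pi k+o(1)$, uniformly in $k$. (If $d$ is even, we take
$x_{k_1}=0$.) By Lemma~\ref{lem:cos}, the number $F(-e^{-x_k})$ is nonzero
and has sign $(-1)^k$. So $Q$ has at least $k_1-k_0$ distinct zeros in the
interval $(-1,-e^{-s_0})$.

Adding the $k_0-1$ zeros from Lemma~\ref{lem:small}, we have found
$\lfloor d/2\rfloor$ zeros in the open unit disc. Since $Q$ is palindromic,
their reciprocals are zeros too, and so is $-1$ when $d$ is odd. This makes
$d$ zeros, so there are no others.

The non-real zeros of $Q$ are therefore the non-real ones among the $m$
zeros of modulus $(1+o(1))r$, together with their reciprocals. By
Lemma~\ref{lem:small}, their moduli and arguments are as claimed.

It remains to count them. The number of non-real zeros in the unit disc is
even. If $\tau>0$, it lies in $\{m-1,m\}$, so it equals
$2\lfloor m/2\rfloor$, and here $m=\lfloor\sqrt n-\kappa\rfloor$. If
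$\tau=0$, it lies in $\{m-2,m-1,m\}$, so it equals $2\lfloor m/2\rfloor$ or
$2\lfloor(m-1)/2\rfloor$, and here $m=\sqrt n-\kappa+o(1)$. In both cases
it has the form $2\lfloor(\sqrt n-\kappa+o(1))/2\rfloor$. Doubling gives
the result.
\end{proof}

\thmbulk*

\begin{proof}
Let $0\le s'<s''\le s_0$. By Lemma~\ref{lem:cos}, the number of zeros of
$Q$ in $(-e^{-s'},-e^{-s''})$ is at least
$(\omega(s')-\omega(s''))/\pi-2$. By the previous proof, the number in
$(-1,-e^{-s_0})$ is $(\omega(0)-\omega(s_0))/\pi+O(1)$. Splitting this
interval at $-e^{-s}$, we see that the lower bounds for both parts are
attained up to $O(1)$.

For fixed $s>0$, Lemma~\ref{lem:vitali}(a) shows that $\arg G(s+\pi i)$ is
bounded. All zeros with $e^{-s}\le|t|\le1$ are negative and simple, so
their number is
\[
  \frac{\omega(0)-\omega(s)}\pi+O(1)
  =\frac n\pi\arctan\frac s\pi+O_s(1)
  =n\int_0^s\frac{dx}{\pi^2+x^2}+O_s(1).
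\]
With the symmetry $t\mapsto1/t$, this proves the first claim.

Now let $d$ be even. By Lemma~\ref{lem:vitali}(a), we have
$|L(\pi i)|\sim\pi^{-n-1}e^{-\pi^2/4}Q(1)$. Also
$F(-1)=-2^{-n-1}Q(-1)$. So Lemma~\ref{lem:cos} and \eqref{eq:ends} give
\[
  (-1)^{d/2}Q(-1)\sim2e^{-\pi^2/4}\Bigl(\frac2\pi\Bigr)^{n+1}Q(1).
\]
The left side equals $a_{n,(n-1)/2}$ in Case I and $b_{n,n/2}$ in Case J.
\end{proof}

\section{Concluding remarks and open problems}

The map $t\mapsto t/(1+t)^2$ is injective on the open unit disc and
commutes with conjugation. Hence the $\gamma$-polynomial of $I_n(t)$ has
$\sqrt n+O(1)$ non-real zeros, equidistributed near the circle of radius
$r$, and about half of them have positive real part. In particular, for
large $n$ this polynomial is not a product of linear and quadratic factors
with nonnegative coefficients, although its own coefficients are
nonnegative by \cite{wang}.

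Our results are asymptotic, and we have not made the error terms explicit.
Theorem~\ref{thm:bulk} predicts about $6.7\times10^5$ for $b_{24,12}$,
whose value is $761785$ \cite[Table 3]{guozeng}. On the other hand, the
error term in Theorem~\ref{thm:I} cannot be ignored for small $n$, since
all four zeros of $I_5(t)$ are non-real.

\begin{prob}
Does $I_n(t)$ have at most $2\sqrt n$ non-real zeros for every $n\ge1$?
\end{prob}

The usual proof of Theorem~\ref{thm:frob} shows that the zeros of $A_n(t)$
and $A_{n+1}(t)$ interlace. Our estimates for $\omega$ are not precise
enough to compare consecutive values of $n$ on the whole range.

\begin{prob}
For large $n$, do the zeros of $I_n(t)$ and $I_{n+1}(t)$ in the interval
$[-2^{\sqrt n},-2^{-\sqrt n}]$ interlace?
\end{prob}

Lastly, $\J_{2n}$ is a conjugacy class, and \cite{gr} provides a formula
like \eqref{eq:F} for every class.

\begin{prob}
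Is there a constant $C$ such that the descent polynomial of every conjugacy
class of $\S_n$ has at most $C\sqrt n$ non-real zeros? By
Theorem~\ref{thm:J}, any such constant is at least $2$.
\end{prob}

\end{document}
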